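# Under lattice hardness, polynomial-time estimation in the single functional index model has a polynomial rate only in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional distribution function in the single functional index model, with an unknown index and a Hölder link. The second moment operator of the covariate is dominated, in a given basis, by a summable sequence $\lambda_1\ge\lambda_2\ge\cdots$. Put
$$\Psi_n=\min_{d\ge1}\Big\{\log\frac1{\lambda_d}+\frac{\log (2d)}{d}\,\log n\Big\}.$$
One polynomial-time estimator has mean squared error $O(e^{-c\Psi_n})$ for all such designs. Assume now that all $\lambda_j$ are positive and that lattice decoding requires quantum circuits of exponential size. Then every polynomial-time estimator has maximal risk at least $e^{-C\Psi_n}$, even for a known Gaussian design, and honest confidence intervals obey a corresponding bound. This excludes polynomial rates however fast the $\lambda_j$ decrease. Under the same assumptions, we construct one fixed non-Gaussian law with the following property at almost every curve. The kernel estimator with known index is asymptotically normal at a polynomial rate, but no polynomial-time algorithm converges at any polynomial rate.

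**2010 Mathematics Subject Classification:** 62G05, 62G15, 62G20, 68Q17

**Key words and phrases:** single functional index model, conditional distribution, confidence interval, computational lower bound

## 1 Introduction

Fully nonparametric methods for a functional covariate typically converge more slowly than any power of the sample size, see Mas (2012). The single functional index model is meant to avoid this, see Ferraty *et al.* (2003) and Ait-Saidi *et al.* (2008). When the index $\theta$ is given, the problem is one-dimensional. In that setting Attaoui *et al.* (2011) obtained rates for the conditional density, and Hamdaoui *et al.* (2017) studied asymptotic normality and confidence intervals for the conditional distribution.

In applications $\theta$ is unknown. Hall and Yao (2005) showed that, in finite dimension, this has no first-order effect. In a Hilbert space, Chen *et al.* (2011) obtained a polynomial rate for regression, but by minimizing a nonconvex criterion in a number of variables that grows like a power of $n$. It is natural to ask whether a feasible procedure can keep a polynomial rate, at least when the curves are smooth enough.

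The closest computational results concern vectors of high dimension. Bruna *et al.* (2021), Song *et al.* (2021) and Gupte *et al.* (2022) related periodic links with Gaussian covariates to lattice problems, and Damian *et al.* (2024) proved lower bounds for restricted classes of algorithms. Placing these lattice-based instances in the leading coordinates of a curve already excludes uniform polynomial rates when the eigenvalues decay polynomially. The modulus–dimension trade-off of Brakerski *et al.* (2013) reaches faster decay. These arguments do not cover arbitrary decay, and they give neither an optimal estimator nor a statement about a fixed law.

This paper answers the question for every spectrum. Theorem 1 is an unconditional upper bound, which assumes only second moments of the design. Under a worst-case lattice hypothesis, Theorem 2 matches it up to the constant in the exponent, for every infinite-dimensional Gaussian design. For example, when $\lambda_j\asymp e^{-j}$ the best polynomial-time risk is
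$$\exp\{-\Theta(\sqrt{\log n\,\log\log n})\}.$$
This is better than every linear smoother and worse than every power of $n$. Under the same hypothesis, Theorem 3 shows that the obstruction persists at a fixed law and a fixed curve, which is the setting of the usual central limit theorems.

The estimator adapts the elimination method of Blum *et al.* (2003), combined with boosting as in Kalai *et al.* (2008). The lower bounds follow the iterative reduction of Regev (2009), using general quotient groups in the spirit of Gama *et al.* (2016). Reductions running in exponential time were studied by Aggarwal *et al.* (2023), and by Brakerski *et al.* (2021), who found a similar logarithm for the $k$-SUM problem. Lower bounds at a fixed law go back, in the statistical setting, to work such as Antos *et al.* (2000).

Section 2 gives the model, the assumptions and the estimator. Section 3 states the results and derives them from six lemmas, which are proved in Section 4.

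## 2 Model and basic assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal H\times\mathbb R$. Here $\mathcal H$ is a separable real Hilbert space, and $x^{(j)}$ denotes the $j$th coordinate of $x$ in a fixed orthonormal basis. Fix $y\in\mathbb R$ and put $B=\mathbf 1\{Y\le y\}$. Fix also $b\in(0,1]$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$, with $\lambda_1>0$ and $\sum_j\lambda_j\le1$. We write $\mathbf e(t)=\exp(2\pi it)$, and $\nu(\Lambda)$ for the length of a shortest nonzero vector of a lattice $\Lambda$. The constants $c,C>0$ may change from line to line.

- **(H1)** $\mathbb E\langle t,X\rangle^2\le\sum_j\lambda_j(t^{(j)})^2$ for all $t\in\mathcal H$.
- **(H2)** $\mathbb P(Y\le y\mid X=x)=F(\theta,y,x)=g(\langle\theta,x\rangle)$, where $\|\theta\|\le1$, $g:\mathbb R\to[0,1]$ and $|g(u)-g(u')|\le|u-u'|^b$.
- **(H3)** $\lambda_j>0$ for every $j$.
- **(H4)** There are $c_0,k_0>0$ such that, for all large $m$, no quantum circuit with at most $2^{c_0m}$ gates solves, with probability at least $2/3$, each instance of bit length at most $m^{k_0}$ of the following problem. Given a basis of a lattice $\Lambda\subset\mathbb R^m$, a number $R\le\nu(\Lambda)/m^4$ and a point within distance $R$ of $\Lambda$, find the nearest lattice point.

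Let $\mathcal P$ be the set of laws satisfying (H1) and (H2). Let $\mathcal G\subset\mathcal P$ consist of those for which the $X^{(j)}$ are independent $\mathcal N(0,\lambda_j)$. We abbreviate $F(\theta,y,x)$ to $F(x)$. The risk of an estimator is
$$\mathcal R_n(\widehat F,P)=\mathbb E\big(\widehat F(X)-F(X)\big)^2,$$
where $X$ is independent of the sample.

A procedure has *cost* $\tau$ if it is a randomized Boolean circuit with at most $\tau$ gates. Its inputs are the $B_i$ and the binary digits $\lfloor2^kz\rfloor\bmod2$, $|k|\le\tau$, where $z$ is a response or one of the first $\tau$ coordinates of a curve. A polynomial-time algorithm has polynomial cost. In the lower bounds, the circuit may depend arbitrarily on $(\lambda_j)$. Simulations of real variables are carried out to polynomially many digits, with negligible error in total variation.

**Comments on the assumptions.** (H1) allows discrete and heavy-tailed designs, and involves no small ball probability. (H2) is the usual regularity condition in the index. In all our lower bounds $Y=y-B+U$, with $U$ independent and uniform on $(0,1)$. The whole conditional distribution is then of single index form, and Lipschitz in both arguments. (H3) says that the model is infinite-dimensional.

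(H4) is an unproved complexity hypothesis. It is the non-uniform form of the exponential hardness of bounded distance decoding, a standard conjecture in lattice cryptography. To our knowledge all known algorithms for this problem take exponential time, see for instance Hhan (2026).

**Remark 1** For $m\ge1$ put
$$\Phi(m)=\min_{d\ge1}\Big\{\log\frac1{\lambda_d}+\frac{m\log(2d)}d\Big\},\qquad\text{so that }\Psi_n=\Phi(\log n).$$
This function is nondecreasing. Since $\lambda_d\le1/d$,
$$\Phi(m)\ge\log m,\qquad\Phi(Km)\le K\Phi(m)\quad(K\ge1).\tag{1}$$
Under (H3), fixing $d$ and then letting it grow shows that $\Phi(m)=o(m)$. If (H3) fails, then $\Phi(m)\asymp m$. Some examples are:

1. $\lambda_j\asymp j^{-\alpha}$ gives $\Psi_n\asymp\log\log n$;
2. $\log(1/\lambda_j)\asymp j^\alpha$ gives $\Psi_n\asymp(\log n\log\log n)^{\alpha/(\alpha+1)}$;
3. $\log(1/\lambda_j)\asymp e^j$ gives $\Psi_n\asymp\log n\,\log\log\log n/\log\log n$.

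**The estimator.** Let $h\in\{1/2,1/4,\dots\}$, put $\ell=\log(1/h)$, and let $D$ be a positive integer. Call $(D,h)$ *admissible* if
$$D\le h^{-2},\qquad \ell\le\frac{\log(2D)}{500D}\log n .$$
Put $Q=h^{-6}$, and give each curve the label
$$L(x)=\big(\lfloor Qx^{(j)}\rfloor\bmod Q^2\big)_{j\le D}\in\mathbb G=(\mathbb Z/Q^2\mathbb Z)^D.$$
Split the $D$ coordinates into $t=\lceil\frac12\log_2(2D)\rceil$ blocks of size at most $\lceil D/t\rceil\le3D/\log(2D)$. Then $\mathbb G=\mathbb G_1\times\dots\times\mathbb G_t$. Admissibility and $2^t\le2\sqrt{2D}$ give
$$|\mathbb G_i|\le n^{1/10},\qquad 2^t\ell\le\tfrac1{100}\log n,\qquad h\ge n^{-1/500}.\tag{2}$$

Given $f:\mathbb G\to[0,1]$, an observation yields the *record* $(V,L)$, where $L=L(X)$ and $V=B-f(L)$. We build $t$ tables in turn. Table $i$ holds one record $(V_{i,c},L_{i,c})$ for each $c\in\mathbb G_i$. To *reduce* a record by this table is to apply
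$$(V,L)\mapsto(VV_{i,c},\,L-L_{i,c}),\qquad c=\text{the $i$th component of }L.$$
To fill table $i$, take $S=\lfloor n^{2/5}\rfloor$ fresh records and reduce them by tables $1,\dots,i-1$. For each $c$, store the first one whose $i$th component is $c$. If there is none, store the value $0$, with the label whose $i$th component is $c$ and whose other components vanish.

Reduction by tables $1,\dots,i$ clears the first $i$ components of a label. Reduction by all the tables therefore has the form $(V,L)\mapsto(Vu(L),0)$. This defines a random function $u:\mathbb G\to[-1,1]$, which is evaluated by $t$ look-ups.

Put $\eta=n^{-1/4}$, $J=\lfloor\sqrt n\rfloor$ and $f_1=1/2$. In round $j\le J$, build $u_j$ from $f_j$, take one more fresh record $(V',L')$, and set
$$f_{j+1}=\big[f_j+\eta\{u_j+V'f_j(L')f_j\}\big]_0^1,\tag{3}$$
where $[\cdot]_0^1$ is truncation to $[0,1]$. For large $n$ this uses only the first half of the sample. Put
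$$\widehat F_{D,h}(x)=J^{-1}\sum_{j\le J}f_j(L(x)).$$
Finally, $\widehat F_n$ is the candidate $\widehat F_{D,h}$, with $(D,h)$ admissible, that has the least squared error on the second half.

There are at most $n$ candidates. A value $f_j(l)$ is computed by running through (3) at the single label $l$, rounding to precision $n^{-2}$ at each step. Hence $\widehat F_n$ runs in polynomial time. It depends on neither $b$ nor $(\lambda_j)$. We have made no attempt to obtain practical constants.

## 3 Main results: rates, confidence intervals and asymptotic normality

We begin with the upper bound, which needs neither (H3) nor (H4).

**Theorem 1** *For all large $n$,*
$$\sup_{P\in\mathcal P}\mathcal R_n(\widehat F_n,P)\le C\exp(-b\Psi_n/2000).$$

**Proof.** Fix an admissible pair. For $f:\mathbb G\to[0,1]$ and a corresponding record $(V,L)$, put
$$\Delta(f)=\max_\chi|\mathbb EV\chi(L)|,\qquad\Gamma(f)=\mathbb EVf(L),$$
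where $\chi$ ranges over the characters of $\mathbb G$. We use two lemmas.

**Lemma 1** *Under (H1) and (H2),*
$$\mathbb E\big(f(L(X))-F(X)\big)^2\le C\big(h^b+\lambda_{D+1}^{b/2}+h^{-2}\Delta(f)\big)+|\Gamma(f)|.$$

**Lemma 2** *Let $u$ be built from $f$, and let $(V,L)$ be an independent record. For large $n$,*
$$\mathbb E\,Vu(L)\ge\Delta(f)^{2^t}-\eta.$$

The term in braces in (3) is bounded by $2$, and truncation does not increase the squared loss. By Lemma 2, round $j$ therefore decreases $\mathbb E(B-f(L))^2$, in conditional expectation, by at least
$$2\eta\{\Delta(f_j)^{2^t}+\Gamma(f_j)^2-\eta\}-4\eta^2-O(n^{-2}).$$
The total decrease is at most $1$, so
$$J^{-1}\sum_{j\le J}\mathbb E\{\Delta(f_j)^{2^t}+\Gamma(f_j)^2\}\le4\eta\le n^{-1/5}.$$
By Jensen's inequality and (2), the average of $\mathbb E\Delta(f_j)$ is at most $h^{20}$, and that of $\mathbb E|\Gamma(f_j)|$ is at most $h$. Lemma 1 and convexity give
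$$\mathcal R_n(\widehat F_{D,h},P)\le C(h^b+\lambda_{D+1}^{b/2}).$$

Now choose $h$ with $\Psi_n/2000\le\ell\le\Psi_n/1000$, and let $D=\max\{d:\lambda_d>h^2\}$. Then $D\le h^{-2}$ and $\Psi_n\le2\ell+D^{-1}\log(2D)\log n$. The pair is thus admissible, and its risk is at most $Ch^b$. By Hoeffding's inequality, the final selection adds at most $C(\log n/n)^{1/2}\le Ch$. $\square$

By Chebyshev's inequality, Theorem 1 yields a $(1-\gamma)$ confidence interval for $F(X)$ at a new curve $X$. It is valid throughout $\mathcal P$ and has length $C\gamma^{-1/2}e^{-c\Psi_n}$. The next theorem shows that the order of the exponent is optimal. Let $P_0\in\mathcal G$ be the law under which $Y$ is independent of $X$ and uniform on $(y-1,y+1)$.

**Theorem 2** *Assume (H3) and (H4), and let $\omega\ge1$. There is $C$ such that the following holds for every $\varepsilon>0$ and all large $n$. Let $x$ be a fixed curve or an independent copy of $X$. Let $I_n$ be an interval of cost at most $n^\omega$ such that $P(F(x)\in I_n)\ge1-\gamma$ for all $P\in\mathcal G$. Then*
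$$P_0\big(\operatorname{length}(I_n)>e^{-C\Psi_n}\big)\ge1-2\gamma-\varepsilon.$$

**Proof.** For a large integer $m$, let $d^*$ attain the minimum in $\Phi(m)$. Since $\Phi(m)=o(m)$, we have $d^*\to\infty$. Put
$$d=\min(m,\lfloor d^*/3\rfloor),\qquad q=\begin{cases}\lceil\sqrt d\,\rceil,&d\le\sqrt m,\\ m^3,&d>\sqrt m,\end{cases}\qquad\kappa_0=e^{-2m/d},\tag{4}$$
and let $p$ be a prime between $(10q)^{m/d}$ and $2(10q)^{m/d}$. We have $\log(10q)\le C\log(2d)$ and, by (1), $m\log(2d)/d\le4\Phi(m)$. Hence
$$\max(m,\ p,\ 1/\kappa_0,\ 1/\lambda_{d^*})\le e^{C\Phi(m)}=2^{o(m)}.\tag{5}$$

Represent $\mathbb Z_p$ by the integers in $(-p/2,p/2)$, and call $s\in\mathbb Z_p^d$ *short* if $\max_j|s_j|\le p/(8d)$. For $s\in\mathbb Z_p^d$ and $\kappa\in[0,1]$, let $\mathsf Q_{s,\kappa}$ be the following law of a pair $(A,W)$. The vector $A$ is uniform on $\mathbb Z_p^d$, and
$$\mathbb P(W=\zeta\mid A)=\tfrac14\big\{1+\kappa\operatorname{Re}\big(\bar\zeta\,\mathbf e(\langle s,A\rangle/p)\big)\big\},\qquad\zeta\in\{\pm1,\pm i\}.$$
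Thus $\mathbb E(W\mid A)=\frac\kappa2\mathbf e(\langle s,A\rangle/p)$. Write $\mathsf Q_0$ for the law with $\kappa=0$.

**Lemma 3** *Under (H3) and (H4), there is $c_1>0$ such that the following holds for every $\varepsilon>0$ and all large $m$. For every test $T$ of cost at most $2^{c_1m}$, based on independent pairs $(A,W)$, there are a short $s$ and $\kappa\in[\kappa_0,1]$ with*
$$|\mathsf Q_{s,\kappa}(T=1)-\mathsf Q_0(T=1)|\le\varepsilon.$$

**Lemma 4** *There is a randomized map $A\mapsto Z\in\mathbb R^d$, with cost polynomial in $p$, $m$ and the number of digits, that has the following property. If $(A,W)\sim\mathsf Q_{s,\kappa}$ with $s$ short, then $(Z,W)$ is within total variation $2^{-m}$ of a pair such that*
$$Z\sim\mathcal N(0,I_d),\qquad\mathbb E(W\mid Z)=\kappa'\mathbf e(m\langle s,Z\rangle),\qquad\kappa/4\le\kappa'\le\kappa/2.$$

Take $m=\lceil K\log n\rceil$, $\beta=\sqrt{\lambda_d}/(2mp)$ and $r=\beta\kappa_0/m$. We build a test from $I_n$. Draw one phase $\phi$ uniformly on $[0,2\pi)$. For each of $n$ pairs, apply Lemma 4, set $X^{(j)}=\sqrt{\lambda_j}Z_j$ for $j\le d$, and draw the other Gaussian coordinates independently. Draw $B$ with success probability $\frac12+\beta\operatorname{Re}(e^{i\phi}W)$.

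Given $\phi$, and up to total variation $o(1)$, the result is a sample with
$$F(x)=\tfrac12+\beta\kappa'\cos(\langle v,x\rangle+\phi),\qquad v^{(j)}=2\pi ms_j\lambda_j^{-1/2}\mathbf 1\{j\le d\}.$$
Since $\|v\|\le1/(2\beta)$, this law belongs to $\mathcal G$, with $\theta=2\beta v$ and a $1$-Lipschitz link. For $\kappa=0$ it is $P_0$.

Let $T=1$ when $I_n\subset[\frac12-r,\frac12+r]$. The cost of $T$ is $n^{O(\omega)}2^{o(m)}$, which is at most $2^{c_1m}$ for a suitable $K=K(\omega)$. Coverage under $P_0$ gives
$$\mathsf Q_0(T=1)\ge P_0(\operatorname{length}(I_n)\le r)-\gamma-o(1).$$
For short $s$ and $\kappa\ge\kappa_0$, coverage gives
$$\mathsf Q_{s,\kappa}(T=1)\le\gamma+\mathbb P(|\cos\phi|\le4/m)+o(1)=\gamma+o(1).$$
Lemma 3, applied with $\varepsilon/2$, now yields $P_0(\operatorname{length}(I_n)\le r)\le2\gamma+\varepsilon$. Finally, $r\ge e^{-C\Psi_n}$ by (5) and (1). $\square$

**Corollary 1** *Under (H3) and (H4), every estimator $\widetilde F_n$ of polynomial cost satisfies, for some $C$ and all large $n$,*
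$$\sup_{P\in\mathcal G}\mathcal R_n(\widetilde F_n,P)\ge e^{-C\Psi_n}.$$
*Consequently, under (H4), a polynomial rate over $\mathcal P$ or over $\mathcal G$ is attainable in polynomial time if and only if finitely many $\lambda_j$ are nonzero.*

**Proof.** Let $C$ be the constant of Theorem 2 for a sufficiently large $\omega$. If the maximal risk were at most $e^{-2C\Psi_n}/16$, the interval $\widetilde F_n(X)\pm e^{-C\Psi_n}/2$ would have coverage at least $3/4$, contrary to that theorem. This proves the first claim after enlarging $C$. The second follows from Theorem 1 and Remark 1. $\square$

**Remark 2** The obstruction is computational. Take $h=n^{-1/4}$. Keep the first $\lceil h^{-2}\rceil$ coordinates of $\theta$, rounded to multiples of $h^2$. Replace $g$ on $[-1/h,1/h]$ by a step function whose knots and values are multiples of $h$. The resulting class has log-cardinality $O(h^{-2}\log n)$, and it approximates $F$ within $Ch^b$ in $L^1$. By Hoeffding's inequality, exhaustive least squares over it has risk $O(n^{-b/5})$ throughout $\mathcal P$.

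If this estimator uses only the largest dyadic subsample, summing over dyadic sizes shows that it also has a polynomial rate at almost every curve, under each law in $\mathcal P$.

**Remark 3** Linear smoothers cannot gain the factor $\log(2d)$ in $\Psi_n$. Consider $w_0+\sum_iw_iB_i$, with weights that depend only on the curves. This covers kernel estimators with any semi-metric chosen without the responses.

Fix $d$ with $\lambda_d>0$, and let $p=\lceil(2n)^{1/d}\rceil$. Let $A$ be uniform on $\mathbb Z_p^d$, and let $X^{(j)}$, $j\le d$, be $A_j$ centred and scaled to variance $\lambda_j$. Set the other coordinates to zero. With $a=\lambda_d/(2\pi p)$, the functions $\frac12+a\cos(2\pi\langle s,A\rangle/p+\phi)$ satisfy (H2).

With probability at least $1/2$, the new curve differs from all the sample curves. For uniform $(s,\phi)$, its cosine is then centred and orthogonal to theirs, so the average squared bias is at least $a^2/2$. The maximal risk over $\mathcal P$ is therefore at least $c\max_d\lambda_d^2n^{-2/d}$. For $\lambda_j\asymp e^{-j}$ this is at least $\exp(-C\sqrt{\log n})$, so $\widehat F_n$ is better, unconditionally.

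We now turn to asymptotic normality, where neither the law nor the curve changes with $n$.

**Theorem 3** *Assume (H3) and (H4). There exist a law of $X$ with independent centred coordinates of variances $\lambda_j$, a $1$-Lipschitz link $g:\mathbb R\to[\frac14,\frac34]$, and a probability $\Pi$ on the unit ball of $\mathcal H$ with the following properties.*

*(i) For $\Pi$-almost every $\theta$, the variable $\langle\theta,X\rangle$ has a bounded density.*

*(ii) For every estimator $\widetilde F_n$ of polynomial cost, which may depend on the design, on $g$ and on $\Pi$, there is $C$ such that*
$$\limsup_{n\to\infty}P_\theta\big(|\widetilde F_n(x)-F(\theta,y,x)|\ge e^{-C\Psi_n}\big)\ge\tfrac1{10}$$
*for $\Pi$-almost every $\theta$ and almost every $x$.*

**Proof.** We choose large integers $m_1<m_2<\cdots$ recursively, and give the subscript $k$ to the parameters of (4) and (5) at $m=m_k$. Let $M_k$ be the least odd multiple of $p_k$ exceeding $8^kd_kp_k^2\lambda_{d_k^*}^{-1/2}$. Put
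$$\delta_0=\sqrt{\lambda_1},\qquad\delta_k=\frac{\delta_{k-1}}{(1+2^{-k})M_k},\qquad a_k=2^{-k-4}\kappa_{0,k}\,\delta_k.$$
Take $m_k$ so large that $k+\log(1/\delta_{k-1})\le\Phi(m_k)$ and, for $k\ge2$, that $d_k\ge2^{2^{m_{k-1}}}$. By (5),
$$a_k\ge e^{-C\Phi(m_k)}.\tag{6}$$

Let $A_k$ be uniform on $\mathbb Z_{p_k}^{d_k}$, and let $U_k$ be uniform on the $M_k$ consecutive integers centred at $0$, all independently. Say that coordinate $j$ *carries* a variable if $X^{(j)}$ is that variable scaled to variance $\lambda_j$. The design is as follows.

- Coordinates $d_k^*-d_k+1,\dots,d_k^*$ carry the entries of $A_k$.
- Coordinate $d_k^*-d_k$ carries $U_{k+1}$, and coordinate $1$ carries $U_1$.
- All other coordinates carry independent random signs.

These positions are distinct, because $d_k^*\le1/\lambda_{d_k^*}\le2^{m_k}<d_{k+1}\le d_{k+1}^*-d_{k+1}$.

Let $s_k\in\mathbb Z_{p_k}^{d_k}$ be independent and uniform, and put $N_k=U_k+\langle s_k,A_k\rangle$, computed in $\mathbb Z$. Define $\theta$ by $\langle\theta,X\rangle=\sum_k\delta_kN_k$, and let $\Pi$ be its law.

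**Lemma 5** *For every $(s_k)$ we have $\|\theta\|\le1$, and $\langle\theta,X\rangle$ has a density bounded by $3/\delta_0$. There is a $1$-Lipschitz $g:\mathbb R\to[\frac14,\frac34]$, not depending on $(s_k)$, such that*
$$g(\langle\theta,X\rangle)=\tfrac12+\sum_ka_k\cos(2\pi N_k/p_k).\tag{7}$$

Put $n_k=\lfloor e^{m_k/K}\rfloor$ and
$$\rho_k(\theta,x)=P_\theta\big(|\widetilde F_{n_k}(x)-F(x)|\ge a_k/8\big).$$
Regard $\theta\sim\Pi$ and the curve $x$ as independent random elements.

**Lemma 6** *There is $K$, depending on the estimator, with the following property. If an event $E$ of positive probability fixes finitely many $s_i$ and finitely many coordinates of $x$, then $\mathbb E(\rho_k\mid E)\ge1/10$ for all large $k$.*

By the reverse Fatou lemma, $\mathbb E(\limsup_k\rho_k\mid E)\ge1/10$ for all such $E$. Martingale convergence gives $\limsup_k\rho_k\ge1/10$ almost surely. By (6) and (1), $a_k/8\ge e^{-C\Psi_{n_k}}$. This proves (ii), and Lemma 5 gives (i). $\square$

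**Corollary 2** *Under (H3) and (H4), there is one law in $\mathcal P$ for which both statements below hold at almost every $x$.*

*(i) Let $\widehat F_\theta(x)$ be the mean of the $B_i$ with $|\langle\theta,X_i-x\rangle|\le n^{-1/2}$. Then, for some $\sigma^2(x)\in(0,\infty)$,*
$$n^{1/4}\big(\widehat F_\theta(x)-F(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).$$

*(ii) For every polynomial-time algorithm $\widetilde F_n$ and every $\varepsilon>0$, the sequence $n^\varepsilon(\widetilde F_n(x)-F(x))$ is not bounded in probability. In particular, it has no limit law.*

**Proof.** There are countably many algorithms, so one $\theta$ satisfies the conclusions of Theorem 3 for all of them. Since $\Psi_n=o(\log n)$, this gives (ii).

For almost every $x$, the point $\langle\theta,x\rangle$ is a Lebesgue point of the index density, at which the density is positive. The number of observations in the window is then asymptotic to a positive multiple of $\sqrt n$. The conditional bias is at most $n^{-1/2}$, so the conditional Lindeberg theorem gives (i). $\square$

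At these curves the small ball probability along $\theta$ is asymptotically linear in the radius. The law therefore satisfies the conditions (H1), (H2) and (H5) of Hamdaoui *et al.* (2017), with $\xi_0(u)=u$.

## 4 Proofs of the technical lemmas

**Proof of Lemma 1.** Put $T=\sum_{j\le D}\theta^{(j)}X^{(j)}$. By (H1) and (H2),
$$\mathbb E|F(X)-g(T)|\le\lambda_{D+1}^{b/2},\qquad\mathbb P(|T|>1/h)\le h^2.$$
Let $g_h$ be the convolution of $g\mathbf 1_{[-2/h,2/h]}$ with $\mathcal N(0,h^2)$. Then $\mathbb E|g(T)-g_h(T)|\le Ch^b$, and
$$g_h(u)=\int G(\xi)e^{i\xi u}\,d\xi,\qquad|G(\xi)|\le h^{-1}e^{-h^2\xi^2/2}.$$

Let $k_j$ be an integer nearest to $Q\xi\theta^{(j)}/(2\pi)$, and define the character $\chi_\xi(l)=\mathbf e(\sum_jk_jl_j/Q^2)$. We have
$$\Big|\frac{2\pi k_j}{Q}\,\frac{\lfloor Qx^{(j)}\rfloor}{Q}-\xi\theta^{(j)}x^{(j)}\Big|\le\frac{\pi(|x^{(j)}|+1)+|\xi|}{Q}.$$
It follows that $\mathbb E|\chi_\xi(L)-e^{i\xi T}|\le CD(1+|\xi|)/Q$.

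Put $f^\circ=\int G(\xi)\chi_\xi\,d\xi$. Since $D/Q\le h^4$ and $\int|G(\xi)|(1+|\xi|)\,d\xi\le Ch^{-3}$,
$$\mathbb E|F(X)-f^\circ(L)|\le Ch^b+\lambda_{D+1}^{b/2}.$$
Also $|\mathbb EVf^\circ(L)|\le\Delta(f)\int|G|\le Ch^{-2}\Delta(f)$. Finally, $\mathbb E(V\mid X)=F(X)-f(L)$, so that
$$\mathbb E\big(F(X)-f(L)\big)^2=\mathbb EVF(X)-\Gamma(f).$$
As $|V|\le1$, the lemma follows. $\square$

**Proof of Lemma 2.** Fix a character $\chi$ attaining $\Delta(f)$. Let $z_i$ be the conditional mean of $V\chi(L)$, given the tables, for a fresh record reduced by tables $1,\dots,i$. Then $|z_0|=\Delta(f)$ and $\mathbb Ez_t=\mathbb EVu(L)$.

Condition on the first $i-1$ tables, and consider a record reduced by them. Let $\pi_c$ be the probability that its $i$th component is $c$. Let $\mu_c$ be the mean of $V\chi(L)$ given this event. Then
$$z_{i-1}=\sum_c\pi_c\mu_c,\qquad z_i=\sum_c\pi_c\mu_c\,\overline{V_{i,c}\chi(L_{i,c})}.$$
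Cell $c$ is filled with probability $1-(1-\pi_c)^S$, and its record then has the conditional law given $c$. Since $\pi_c(1-\pi_c)^S\le1/S$,
$$\mathbb E(z_i\mid\text{tables }1,\dots,i-1)=\sum_c\pi_c\{1-(1-\pi_c)^S\}|\mu_c|^2\ge|z_{i-1}|^2-|\mathbb G_i|/S.$$
Hence $\mathbb Ez_i\in[0,1]$ and $\mathbb Ez_i\ge|\mathbb Ez_{i-1}|^2-n^{1/10}/S$. By induction,
$$\mathbb Ez_t\ge\Delta(f)^{2^t}-(2^t-1)n^{1/10}/S.$$
By (2), $2^t\le\log n$, so the last term is at most $\eta$ for large $n$. $\square$

**Proof of Lemma 3.** A *decoder* for $(\Lambda,R)$ is a deterministic procedure that returns the nearest lattice point for every input within distance $R$ of $\Lambda$. Let $\Lambda^*$ be the dual lattice, and let $\mathsf D_{\Lambda^*,r}$ be the law on it proportional to $\exp(-\pi|v|^2/r^2)$. We use three published facts about lattices in $\mathbb R^m$.

- **(a)** (Babai, 1986.) In polynomial time, one can find a lattice point whose distance to a given point is at most $2^{m/2}$ times the minimum.
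- **(b)** (Banaszczyk, 1993, Lemma 1.5.) Let $\varrho(z)=\exp(-\pi r^2|z|^2)$, extended to sets by summation. For every $w$, the points of $\Lambda+w$ of norm greater than $\sqrt m/r$ have total $\varrho$-mass at most $2\cdot4^{-m}\varrho(\Lambda)$.
- **(c)** (Regev, 2009, Lemma 3.14.) Given oracle access to a decoder for $(\Lambda,R)$ with $R<\nu(\Lambda)/2$, a polynomial-time quantum algorithm samples $\mathsf D_{\Lambda^*,\sqrt m/(\sqrt2R)}$ within total variation $2^{-\Omega(m)}$.

Suppose that a test $T$ of cost $\tau\le2^{c_1m}$ has a gap greater than $\varepsilon$ for every short $s$ and every $\kappa\in[\kappa_0,1]$. We solve an arbitrary instance $(\Lambda_0,R_0)$ of the problem in (H4).

*Step 1: a chain of sublattices.* Given $\Lambda_i$, let $\Lambda_{i+1}$ be the inverse image of a uniform subspace of codimension $d$ in $\Lambda_i/p\Lambda_i$. Then $\Lambda_i/\Lambda_{i+1}\simeq\mathbb Z_p^d$.

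By a volume argument, at most $(4q+1)^m$ nonzero vectors of $\Lambda_i$ are shorter than $2q\nu(\Lambda_i)$. None lies in $p\Lambda_i$, because $p\ge10q$. Each therefore lies in $\Lambda_{i+1}$ with probability at most $p^{-d}\le(10q)^{-m}$.

Thus, with probability at least $1-m2^{-m}$, the radii $R_i=q^iR_0$ satisfy
$$R_i\le2^{-i}m^{-4}\nu(\Lambda_i),\qquad0\le i\le m.$$
By (a), we have a decoder for $(\Lambda_m,R_m)$. It remains to pass from a decoder for $(\Lambda',qR)=(\Lambda_{i+1},R_{i+1})$ to one for $(\Lambda,R)=(\Lambda_i,R_i)$.

*Step 2: producing pairs.* By (c), we can draw and store samples $v\sim\mathsf D_{\Lambda'^*,r}$, where $r=\sqrt m/(\sqrt2qR)$. We treat them as exact until Step 5. Choose $u_1,\dots,u_d\in\Lambda$ whose classes form a basis of $\Lambda/\Lambda'$. Put $A_j=p\langle u_j,v\rangle\bmod p$, which is an integer because $pu_j\in\Lambda'$.

An input $z$ to be decoded has the form
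$$z\in\textstyle\sum_js_ju_j+\Lambda'+w,\qquad s\in\mathbb Z_p^d,\quad|w|\le R.$$
It suffices to find $s$, since one call of the decoder for $\Lambda'$ then gives $w$. Put
$$V=\mathbf e(\langle z,v\rangle)=\mathbf e(\langle s,A\rangle/p)\,\mathbf e(\langle w,v\rangle).$$
Poisson summation gives $\mathbb E\,\mathbf e(\langle z',v\rangle)=\varrho(\Lambda'+z')/\varrho(\Lambda')$ for every $z'$. By Fourier inversion on $\mathbb Z_p^d$,
$$\mathbb E\big[\mathbf e(\langle w,v\rangle)\mathbf 1\{A=\alpha\}\big]=p^{-d}\sum_{k\in\mathbb Z_p^d}\mathbf e(-\langle k,\alpha\rangle/p)\,\frac{\varrho(\Lambda'+\sum_jk_ju_j+w)}{\varrho(\Lambda')}.$$

The cosets in this sum partition $\Lambda+w$. All points of $\Lambda+w$ other than $w$ have norm at least $\nu(\Lambda)-R>\sqrt2qR=\sqrt m/r$. Applying (b) to $w$ and to $0$, we obtain
$$\mathbb E\big[\mathbf e(\langle w,v\rangle)\mathbf 1\{A=\alpha\}\big]=p^{-d}\{\kappa+O(4^{-m})\},\qquad\mathbb P(A=\alpha)=p^{-d}\{1+O(4^{-m})\}.\tag{8}$$
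Here $\kappa=\varrho(w)\ge\exp(-\pi m/(2q^2))\ge\kappa_0$, because $q^2\ge d$.

For any $s'\in\mathbb Z_p^d$, draw $W=\zeta$ with probability $\frac14\{1+\operatorname{Re}(\bar\zeta V\mathbf e(-\langle s',A\rangle/p))\}$. By (8), the pair $(A,W)$ is within total variation $O(4^{-m})$ of $\mathsf Q_{s-s',\kappa}$.

*Step 3: a first approximation to $s$.* We form a list of $2^{o(m)}$ vectors containing some $s^0$ such that $s-s^0$ is short. If $d\le\sqrt m$, we take a grid of mesh $\lfloor p/(8d)\rfloor$. It has at most $(16d+1)^d=2^{o(m)}$ points.

If $d>\sqrt m$, we use the normal form idea of Applebaum *et al.* (2009). Set aside $d$ samples $v_1,\dots,v_d$. By (8), and by (b) applied to $\Lambda'^*$ with $1/r$ in place of $r$, two properties hold except with probability $O(1/p+m4^{-m})=O(m^{-3})$. Their vectors $A$ are linearly independent, and $|v_j|\le r\sqrt m$ for all $j$.

Choose the basis $(u_j)$ so that these vectors $A$ are the unit vectors. Then
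$$p\langle z,v_j\rangle\equiv s_j+p\langle w,v_j\rangle\pmod p,\qquad|\langle w,v_j\rangle|\le m/q=m^{-2}.$$
Rounding gives $s^0$, with error at most $p/m^2+1/2\le p/(8d)$ in each entry.

*Step 4: finding $s$.* Take $s^0$ in the list, $j\le d$ and $\sigma\in\mathbb Z_p$. Let $s'$ be $s^0$ with its $j$th entry replaced by $\sigma$. Generate pairs as in Step 2, and then replace $A_j$ by an independent uniform variable. Up to an error $O(4^{-m})$, the resulting law is $\mathsf Q_{s-s',\kappa}$ if $\sigma=s_j$, and $\mathsf Q_0$ otherwise.

If $s-s^0$ is short and $\sigma=s_j$, then $s-s'$ is short. Estimating the acceptance probabilities of $T$, including that under $\mathsf Q_0$, within $\varepsilon/5$ therefore identifies every $s_j$. We get at most one candidate from each element of the list, and one candidate is $s$.

We recognize it by estimating $\mathbb EV\mathbf e(-\langle s',A\rangle/p)$ within $\kappa_0/4$ for each candidate $s'$. By (8), this mean equals $\kappa\mathbf 1\{s'=s\}+O(4^{-m})$.

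*Step 5: errors and cost.* All bases, all queries made by (c), and all inputs passed down the chain have bit length bounded by one polynomial in $m$. By Hoeffding's inequality and (5), $\tau2^{o(m)}$ samples and random bits per level make the failure probability at a given input smaller than $2^{-m}$ divided by the number of possible inputs.

We store these samples and bits. By a union bound, the resulting deterministic procedure is correct on all inputs at once, except with probability $2^{-m}+O(m^{-3})$. It can then serve as the oracle in (c) at the next level.

Each decoder calls the preceding one once, so each runs in time $\tau2^{o(m)}$. The whole computation is a quantum circuit of size $(\tau2^{o(m)})^{O(1)}$. The sampling errors in (c) add up to $\tau2^{o(m)}2^{-\Omega(m)}$. For $c_1$ small enough, independently of $\varepsilon$, the circuit has at most $2^{c_0m}$ gates and succeeds with probability $1-o(1)$. This contradicts (H4). $\square$

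**Proof of Lemma 4.** Put $M=(p-1)/2$, and consider the Fejér kernel
$$\psi(t)=\sum_{|l|<M}(1-|l|/M)\,\mathbf e(lt)\in[0,M].$$
Let $\varphi$ be the standard normal density. Given $A_j=\alpha$, draw $Z_j$ with density proportional to $\varphi(z)\psi(mz-\alpha/p)$, independently over $j$. This is done by rejection from $\varphi$, with at most $pm^2$ trials.

The normalizing constant is
$$\sum_{|l|<M}(1-|l|/M)\,\mathbf e(-l\alpha/p)\,e^{-2\pi^2m^2l^2}=1+O(e^{-m^2}).$$
Up to the stated error, the pairs $(A_j,Z_j)$ are thus independent with density $p^{-1}\varphi(z)\psi(mz-\alpha/p)$. For integers $|k|<M$,
$$p^{-1}\sum_{\alpha\in\mathbb Z_p}\mathbf e(k\alpha/p)\,\psi(mz-\alpha/p)=(1-|k|/M)\,\mathbf e(kmz).$$
Taking $k=0$ shows that $Z$ is standard normal. Taking $k=s_j$ gives the conditional mean, with $\kappa'=\frac\kappa2\prod_j(1-|s_j|/M)$. For short $s$, the product is at least $1-p/(8M)\ge1/2$. $\square$

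**Proof of Lemma 5.** The coordinate of $\theta$ attached to $U_1$ is at most $\delta_1M_1/\sqrt{12\lambda_1}\le1/3$. The one attached to $U_{k+1}$ is at most $\delta_k\lambda_{d_k^*}^{-1/2}\le8^{-k}$. Those attached to $A_k$ have joint norm at most $\delta_kd_kp_k^2\lambda_{d_k^*}^{-1/2}\le8^{-k}$. Hence $\|\theta\|\le\frac13+\frac27<1$.

Call an integer sequence $(N_k)$ *allowed* if $|N_k|+\frac12\le\frac12(1+8^{-k})M_k$ for all $k$. Every sequence that occurs is allowed, whatever $(s_k)$ is. Attach to $(N_1,\dots,N_k)$ the interval of length $\delta_k$ centred at $\sum_{i\le k}\delta_iN_i$.

Intervals of level $k$ with the same parent have disjoint interiors. They lie in the interval that has the parent's centre and length
$$(1+8^{-k})M_k\delta_k\le(1-2^{-k-1})\delta_{k-1}.$$
If two allowed sequences first differ at $k$, their sums $\sum_i\delta_iN_i$ therefore differ by at least $2^{-k-2}\delta_k$. The right sides of (7) differ by at most $2\sum_{i\ge k}a_i\le2^{-k-2}\delta_k$.

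So (7) defines a $1$-Lipschitz function on the set of these sums, with values within $1/16$ of $1/2$. It extends to $\mathbb R$ with the same two properties.

Finally, each value of $(N_1,\dots,N_k)$ has probability at most $\prod_{i\le k}M_i^{-1}\le3\delta_k/\delta_0$. An interval $I$ meets at most $|I|/\delta_k+2$ intervals of level $k$. Letting $k\to\infty$ gives $\mathbb P(\langle\theta,X\rangle\in I)\le3|I|/\delta_0$. $\square$

**Proof of Lemma 6.** Write $m,p,\kappa_0,n$ for the quantities at stage $k$. Take $k$ so large that $E$ involves only variables of earlier stages and random signs. Let $F_{k-1}$ be the right side of (7), summed over stages below $k$. Suppose that $\mathbb E(\rho_k\mid E)<1/10$. We construct a test that contradicts Lemma 3.

For $\beta\in[0,1/8]$, a *trial* uses $n+1$ pairs $(A,W)$ as follows.

1. Draw $s'\in\mathbb Z_p^{d_k}$ uniformly, and draw $s_1,\dots,s_{k-1}$ subject to $E$.
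2. Turn each pair into a curve, by setting $A_k=A$ and drawing the other coordinates independently. The last curve $x$ is drawn subject to $E$. For each pair put $W'=\operatorname{Re}\{W\mathbf e((U_k+\langle s',A\rangle)/p)\}$.
3. For the first $n$ curves, draw $B$ with success probability $F_{k-1}(X)+\beta W'$, and run the estimator at $x$.
4. Let $H$ be $(\widetilde F_n(x)-F_{k-1}(x))/a_k$, truncated to $[-1,1]$. Output $HW'$, with $W'$ taken from the last pair.

For $K$ large, the estimator has cost $n^\omega\le2^{m/2}$. It cannot read the coordinates carrying $A_i$ for $i>k$, or $U_i$ for $i>k+1$. Since $M_{k+1}\ge2^{2^m}$, the digits it reads from the coordinate carrying $U_{k+1}$ can be simulated from a continuous uniform variable. A trial therefore costs $n^{O(\omega)}2^{o(m)}$.

Under $\mathsf Q_0$, the last $W$ is centred and independent of everything else. The output then has mean zero for every $\beta$.

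Under $\mathsf Q_{s,\kappa}$ with $\kappa\ge\kappa_0$, the vector $s_k=s+s'\bmod p$ is uniform, and $W'$ has conditional mean $\frac\kappa2\cos(2\pi N_k/p)$. Choose $\beta\in n^{-2}\mathbb Z\cap[0,1/8]$ within $n^{-2}$ of $2a_k/\kappa$. We have $\sum_{i>k}a_i\le2^{-2^m}=o(a_k/n)$. The simulated sample is therefore within total variation $o(1)$ of a sample from $P_\theta$.

Let $H_0=\cos(2\pi N_k/p)$, evaluated at the curve $x$. Our supposition implies that $|H-H_0|\le\frac18+o(1)$ with probability at least $\frac9{10}-o(1)$. Also $\mathbb EH_0^2=1/2$, because $U_k$ is uniform modulo the odd prime $p$. The mean output is thus
$$\tfrac\kappa2\,\mathbb E(HH_0)\ge\tfrac\kappa2\big(\tfrac12-\tfrac18-\tfrac2{10}-o(1)\big)\ge\kappa_0/16.$$

The test runs $\lceil m\kappa_0^{-2}\rceil$ independent trials for each $\beta$ in the grid. It returns $1$ if some empirical mean exceeds $\kappa_0/32$. By Hoeffding's inequality, it does so with probability $o(1)$ under $\mathsf Q_0$. It does so with probability $1-o(1)$ under $\mathsf Q_{s,\kappa}$, uniformly in $s$ and $\kappa\ge\kappa_0$.

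Its cost is $n^{O(\omega)}2^{o(m)}\le2^{c_1m}$, for a value of $K$ that depends only on $\omega$ and $c_1$. This contradicts Lemma 3 when $k$ is large. $\square$
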